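# The Exact Limit of Plug-and-Play Inference with Discrete Diffusion Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a pretrained discrete diffusion model can contribute to an inverse problem whose measurements are exchangeable across positions. The model is summarized by its denoising curve $\alpha$, and the measurements by a curve $\Psi$ that does not involve the prior. We prove that, in the worst case over priors with curve $\alpha$, the model is worth exactly one independent noisy copy of the signal, whose quality is the first fixed point of $\alpha\circ\Psi$. A splitting algorithm reaches this limit with polynomially many calls, without any smoothness, locality or mixing assumption. No algorithm with subexponentially many calls can pass it, even with unlimited computation and a model whose average error is exponentially small at every noise level. We compute the limit for random XOR measurements and for infilling.

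## 1 Introduction

We consider recovering a string $x$ of $D$ tokens from a measurement $y$ when the prior is available only through a discrete diffusion model. Chu et al. [1] introduced a split Gibbs sampler, SGDD, which alternates between a likelihood step and a denoising step. It reconstructs images from the XOR or AND of random pixel pairs, and music from randomly retained notes. Their ablations show that the prior can make up for missing measurements. This raises two questions: how much can it make up for, and could another algorithm extract more from the same model?

Existing theory answers neither question for general priors. The guarantee in [1] bounds an averaged Fisher information, which can be small in a wrong mode. Worst-case hardness [2] does not locate the boundary of what is possible. Exact predictions are available for message passing algorithms, but they require Lipschitz denoisers and special dense matrices.

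In this paper, we answer both questions for exchangeable measurements. Given a noisy copy of $x$ of quality $s$, the denoiser predicts the corrupted tokens with some quality $\alpha(s)$. Given a noisy copy of quality $a$, the measurements predict the corrupted tokens with quality $\Psi(a)$. For continuous curves, our result reads as follows.

> Let $a_*$ be the smallest fixed point of $\alpha\circ\Psi$. A reconstruction goal can be attained in plug-and-play fashion for all priors with curve $\alpha$ if and only if it can be attained without any prior, from $y$ and an independent noisy copy of $x$ of some quality $a<a_*$ (or $a=0$).

The main difficulty is that an optimal algorithm must reuse the measurements and the denoiser many times, while an arbitrary denoiser can be trusted only on inputs distributed as in training. We overcome it by combining cross-fitting, a random permutation and reverse hypercontractivity. For the converse, we realize each curve by a layered prior whose layers can only be unlocked in order.

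## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Tokens lie in a fixed alphabet $\mathcal X$ of size $N\ge2$. A *channel* $B$ is a stochastic matrix between finite alphabets. We write $B(x)$ for the random string obtained by passing each token of $x$ independently through $B$. At noise level $\eta$, the uniform-kernel forward process [1, 3] applies
$$K_s=sI+(1-s)\mathbf 1\mathbf 1^T/N,\qquad s=e^{-\eta}.$$
For $x\sim p$ and $z=K_s(x)$, a diffusion model estimates the marginals $m_s(z)_i=\mathbb P(x_i=\cdot\mid z)$. Writing $p_s$ for the law of $z$, these determine the concrete score:
$$\frac{p_s(z^{i\to b})}{p_s(z)}=\sum_c m_s(z)_i(c)\,\frac{K_s(c,b)}{K_s(c,z_i)}.$$
One *call* returns estimates $\hat m_s(z)_i$ for all $i$, at one pair $(s,z)$ with $s\in[0,1)$.

### 2.2 Analyses of Plug-and-Play Methods

**Posterior sampling guarantees.** Exact posterior sampling is nearly optimal for compressed sensing with any prior [4], but it can be computationally intractable [2]. Efficient recovery is known in structured settings, such as sparse recovery [5].

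**Message passing methods.** Denoising-based approximate message passing [6] follows a scalar recursion. This has been proved for Lipschitz denoisers with Gaussian [7] or rotationally invariant [8] matrices. For product priors, message passing is optimal among first-order methods run for a bounded number of iterations [9]. These are the closest results to ours. The idea of composing two transfer curves is ten Brink's EXIT chart [10]. We show that such a recursion is attainable for arbitrary denoisers and exchangeable measurements, and that it is minimax optimal among all query algorithms.

**Query lower bounds.** Random codebooks hidden behind accurate scores give lower bounds for unconditional sampling [11, 12, 13]. We borrow this device, including the pruning of unlikely codewords, and combine it with Cover's superposition codes [14].

## 3 Method

### 3.1 Setting

Signals lie in the set $\mathcal X_D$ of strings with token frequencies $q_D$, where $q_D\to q$ and $q$ has full support. The measurement is *exchangeable*: permutations $\sigma$ of the positions act on $y$, and $\sigma y$ is distributed as a measurement of $\sigma x$. Random XOR and AND pairs, random masks and i.i.d. sensing matrices all have this property.

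A *goal* is a permutation-invariant set of pairs $(x,\hat x)$, such as agreement on 95% of the tokens. A procedure *attains* the goal if it returns a list of $D^{O(1)}$ strings that contains a suitable $\hat x$ with probability $1-o(1)$. Lists absorb ambiguities such as a global sign. For accuracy goals, $\log^2D$ known random tokens suffice to select a nearly best entry. An *estimator* is a randomized procedure without access to the model. It is evaluated with $x$ uniform on $\mathcal X_D$.

We measure quality on a *scale*, meaning a continuous family of channels $(A_a)_{a\in[0,1]}$ from $\mathcal X$ to a finite alphabet such that:

- $A_0$ has identical rows;
- for $a>0$, the rows of $A_a$ are linearly independent and no two columns are proportional;
- for $a<a'$, we have $A_a=A_{a'}G$ for a channel $G$ with positive entries.

The basic example is $A_a=K_a$. Other scales describe denoisers that also report their confidence.

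Let $B$ be a channel with positive entries, and let $J$ be the channel of the same size with uniform rows. If $v$ is computed from $w=B(x)$, its *held-out confusion matrix* is
$$\operatorname{conf}_B(x,w,v)(c,u)=\frac1D\sum_{i:\,x_i=c,\ v_i=u}\frac{J(c,w_i)}{B(c,w_i)}.$$
The weights give the confusion matrix at positions where the input was replaced by uniform noise, so copying the input earns nothing. We say that $v$ has *quality $C$ within $\varepsilon$* if
$$\|\operatorname{conf}_B(x,w,v)-q\otimes C\|\le\varepsilon,\qquad (q\otimes C)(c,u)=q(c)C(c,u).$$
All norms are entrywise $\ell_1$ norms.

### 3.2 Prior Step

A *denoiser* is any family of randomized maps $f_s$ on strings, typically a tokenwise read-out of $\hat m_s$. Let $\alpha:[0,1]\to[0,1]$ be continuous and nondecreasing.

The denoiser *follows $\alpha$ at $x$ at resolution $n$* if, for each $s\in\{0,\frac1n,\dots,\frac{n-1}n\}$, the string $f_s(K_s(x))$ has quality $A_{\alpha(s)}$ within $1/n$ with probability at least $1/2$. This condition can be checked on validation data, and it is our only assumption on the prior and the network.

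### 3.3 Likelihood Step

Consider estimators that see $y$ and a copy $w=A_a(x)$, independent of $y$ given $x$. Let $\Psi:[0,1)\to[0,1]$ be nondecreasing.

- $\Psi$ is a *lower curve* if, for all $a$, all $s<\Psi(a)$ and all $\varepsilon>0$, some estimator returns a list of size $D^{O(1)}$ that contains a string of quality $K_s$ within $\varepsilon$ with probability $1-o(1)$.
- $\Psi$ is an *upper curve* if, for all $a$ and all $s\in(\Psi(a),1)$, there is $\varepsilon>0$ for which every estimator with lists of size $e^{o(D)}$ achieves this with probability $o(1)$.

Section 4 gives matching lower and upper curves. The *reachable set* $\mathcal R=\mathcal R(\alpha,\Psi)$ is the smallest set that contains $0$ and satisfies
$$a\in\mathcal R,\quad 0\le a'<\alpha(\Psi(a))\quad\Longrightarrow\quad a'\in\mathcal R .$$
It has the form $\{0\}\cup[0,a_*)$. If $\Psi$ extends continuously to $[0,1]$, then $a_*$ is the smallest fixed point of $\alpha\circ\Psi$.

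### 3.4 Overall Algorithm

Fix a lower curve and a goal attainable from $(y,A_a(x))$ with $a\in\mathcal R$. There is a finite chain $0=a_0,a_1,\dots$ ending at $a$, with $a_{i+1}<\alpha(\Psi(a_i))$. Choose rationals $s_i<s_i'<\Psi(a_i)$ with $\alpha(s_i)>a_{i+1}$. If $\Psi(a_i)=0$, take $s_i=s_i'=0$; uniform noise has quality $K_0$.

This gives steps $j=1,\dots,k$, each with a map $F_j$, an input channel $B_j$ and a target quality $C_j$:

| Step | $F_j$ | $B_j$ | $C_j$ |
|---|---|---|---|
| Likelihood, $j=2i+1$ | estimator from the lower curve | $A_{a_i}$ | $K_{s_i'}$ |
| Prior, $j=2i+2$ | $f_{s_i}$ | $K_{s_i}$ | $A_{\alpha(s_i)}$ |
| Likelihood, $j=k$ | estimator for the goal | $A_a$ | none |

The constants $L,\kappa$ and the numbers of trials $T_j=D^{O(1)}$ are chosen in Appendix A. Predicting each fold from the other folds is the masking idea of Noise2Self [15].

**Algorithm 1: Cross-fitted splitting.**

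1. Draw a uniform permutation $\sigma$. The likelihood side works with $\sigma y$. It applies $\sigma$ to incoming strings and $\sigma^{-1}$ to outgoing strings.
2. Each side assigns its positions independently and uniformly to folds $H_1,\dots,H_L$, which it keeps throughout. Let $v_0$ be a constant string.
3. For $j=1,\dots,k$:
   - Guess the empirical channel $\hat C$ from $x$ to $v_{j-1}$. Find a channel $\Gamma$ with entries at least $\kappa$ such that
   $$(1-1/L)\,\hat C\,\Gamma+J/L=B_j. \tag{1}$$
   Discard the guess if there is none.
   - For each fold $h$ and trial $t\le T_j$, let $w^{h,t}$ be uniform noise on $H_h$ and a fresh draw of $\Gamma(v_{j-1})$ elsewhere. Apply $F_j$ to it.
   - If $j<k$, guess one trial and one list entry for each $h$, and copy that output into $v_j$ on $H_h$.
4. Run through all sequences of guesses, and return all outputs of $F_k$.

There are only polynomially many sequences of guesses.

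### 3.5 Optimality of Cross-Fitted Splitting

**Theorem 1 (Achievability).** *Let $\Psi$ be a lower curve, and suppose that a goal is attainable from $(y,A_a(x))$ for some $a\in\mathcal R(\alpha,\Psi)$. Then there is $n$ such that Algorithm 1 attains the goal with $D^{O(1)}$ calls, uniformly over all $x\in\mathcal X_D$ and all denoisers that follow $\alpha$ at $x$ at resolution $n$.*

The algorithm runs in polynomial time whenever its estimators do. If the maps $F_j$ return single strings and fail with exponentially small probability at every tolerance, no guessing is needed and $O(1)$ calls suffice (Appendix A.2).

**Theorem 2 (Converse).** *Let $\Psi$ be an upper curve and $n\ge1$. There are $a\in\mathcal R(\alpha,\Psi)$, $c>0$, a tokenwise read-out rule, and a random pair consisting of a prior $p$ on $\mathcal X_D$ and a model $\hat m$, with the following properties.*

1. *With probability $1-o(1)$, we have $\mathbb E_{z\sim p_s}\|\hat m_s(z)_i-m_s(z)_i\|\le e^{-cD}$ for all $s$ and $i$.*
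2. *With probability $1-o(1)$ over the pair and $x\sim p$, the read-out of $\hat m$ follows $\alpha$ at $x$ at resolution $n$.*
3. *The signal $x$ is marginally uniform on $\mathcal X_D$. For every algorithm that sees $y$ and makes $e^{o(D)}$ calls, some estimator that sees only $(y,A_a(x))$ can be coupled to return the same output with probability $1-o(1)$.*

Together, the theorems give an equivalence.

**Corollary 3.** *Suppose that a lower and an upper curve give the same set $\mathcal R$. For any goal, the following are equivalent.*

- *(a) It is attainable from $(y,A_a(x))$ for some $a\in\mathcal R$.*
- *(b) For some $n$, it is attainable with $D^{O(1)}$ calls for every signal and every denoiser that follows $\alpha$ at that signal at resolution $n$.*
- *(c) For some $n$, it is attainable with $e^{o(D)}$ calls for $x\sim p$, for every prior and exponentially accurate model whose given read-out follows $\alpha$ at resolution $n$ with probability $1-o(1)$.*

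Theorem 1 gives (a)⇒(b), statement (c) is a special case of (b), and Theorem 2 gives (c)⇒(a). The proofs of the theorems are in Appendix A. The converse applies in particular to SGDD, guidance methods and particle methods, with any schedule of subexponential length.

## 4 Applications

We now treat the XOR, AND and infilling problems of [1], with $A_a=K_a$. The proofs are in Appendix A.4.

### 4.1 Independent Measurements

The hypothesis of Corollary 3 is mild. The next result covers all three problems.

**Proposition 4.** *Suppose that, given $x$, the exchangeable measurement $y$ consists of $O(D)$ independent observations, each with $D^{O(1)}$ possible values. Then every sequence of dimensions has a subsequence along which a lower and an upper curve give the same $\mathcal R$ for every $\alpha$ with $\alpha(0)>0$.*

The condition $\alpha(0)>0$ says that the positionwise marginals of the prior are informative, as they are for centered digits.

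### 4.2 XOR Measurements

Let $\mathcal X=\{\pm1\}$ and let $q$ be uniform. We observe $\gamma D$ uniform pairs $(i,j)$, each labeled by $x_ix_j$ times an independent sign of mean $\theta\in(0,1)$.

Place the same model on a Galton–Watson tree with Poisson$(2\gamma)$ offspring. Let $\mu_k$ be the conditional mean of the root token given the labels, the copy $K_a(x)$ away from the root, and the true tokens at depth $k$. This is a reverse martingale, so we may define
$$\Psi(a)=\lim_k\mathbb E|\mu_k|,\qquad \Phi(a)=\lim_k\mathbb E\max(a,|\mu_k|).$$

**Corollary 5.** *Suppose that $\alpha(0)>0$ or $2\gamma\theta^2<1$. In the sense of (b) or (c), the supremum of attainable fractions of correct pixels is*
$$\tfrac12+\tfrac12\sup_{a\in\mathcal R(\alpha,\Psi)}\Phi(a).$$
*Every smaller fraction is attainable in polynomial time.*

In particular, if $\alpha(0)=0$ and $2\gamma\theta^2<1$, then no algorithm can guarantee to beat random guessing, however steeply $\alpha$ rises.

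### 4.3 Infilling

**Corollary 6.** *If each token is revealed independently with probability $\rho$, then $\Psi\equiv\rho$ is both a lower and an upper curve. Hence $a_*=\alpha(\rho)$.*

For infilling, a single prior step therefore reaches the limit. For XOR, $\Psi$ depends on $a$, so further alternation can help.

## 5 Conclusion

For exchangeable measurements, the worst-case value of a discrete diffusion prior is determined by its denoising curve. Plug-and-play reconstruction reduces to inference from an independent noisy copy of the signal. Alternating between prior and likelihood steps, as in SGDD, loses nothing in this minimax sense once the steps are cross-fitted as in Algorithm 1.

## Appendix A: Theory

**Notations.** We write $\operatorname{emp}$ for the joint empirical distribution, or type, of a tuple of strings. Entropy and mutual information of a type are denoted $\hat H$ and $\hat I$. "With high probability" means with probability $1-o(1)$, and $D$ is always large.

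**Standard facts.** The first two are from the method of types [16]. The third is the soft covering lemma [17].

- **(F1)** The number of strings with the same joint type with $x$ as $v$ lies between $D^{-O(1)}e^{D\hat H(v|x)}$ and $e^{D\hat H(v|x)}$. If $V$ is the empirical channel from $x$ to $v$, then $\mathbb P(V(x)=v)=e^{-D\hat H(v|x)}$.
- **(F2)** Fix strings $x,e$, let $v=V(x)$, and put
$$\Delta=D\cdot\mathsf{KL}\big(\operatorname{emp}(x,e,v)\,\|\,\operatorname{emp}(x,e)\otimes V\big).$$
Then $D\hat I(v;e|x)\le\Delta$ and $\mathbb P(\Delta>t)\le D^{O(1)}e^{-t}$. By convexity, $\Delta$ is at most the sum of the corresponding quantities over any partition of the positions.
- **(F3)** Given a joint law $P(u,o)$, let $u^1,\dots,u^M$ be i.i.d. from its first marginal. Then, for every $t$,
$$\mathbb E\Big\|\frac1M\sum_rP(\cdot|u^r)-P(\cdot)\Big\|\le2P\Big(\log\frac{P(o|u)}{P(o)}>t\Big)+\sqrt{e^t/M}.$$

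**Parameters.** Let $C_0$ be the channel with a single output. By construction, $B_j=C_{j-1}G_j$ for a channel $G_j$ with positive entries. Moreover, either $G_j$ can be taken with identical rows, or $C_{j-1}$ has linearly independent rows.

Choose $L\ge2$ so that each $\Gamma_j=(G_j-J/L)/(1-1/L)$ has positive entries. In the first case, $\Gamma=\Gamma_j$ solves (1) for every $\hat C$. In the second case, take
$$\Gamma=\Gamma_j+\hat C^{\dagger}(C_{j-1}-\hat C)\Gamma_j,\qquad \hat C^\dagger=\hat C^T(\hat C\hat C^T)^{-1}.$$
Its rows sum to one, and $\hat C\Gamma=C_{j-1}\Gamma_j$. Hence there are $\varepsilon,\kappa>0$ such that (1) has a solution with entries at least $\kappa$ whenever
$$\|q_D\otimes\hat C-q\otimes C_{j-1}\|\le\varepsilon. \tag{2}$$
Take $n\ge2/\varepsilon$ divisible by the denominators of all $s_i$, and use estimators with tolerance $1/n$. We say that $F_j$ *succeeds* if one of its outputs has quality $C_j$ within $1/n$ or, for $j=k$, meets the goal.

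**Conditioning.** Put $(x',y')=(\sigma x,\sigma y)$. By exchangeability, $x'$ is uniform on $\mathcal X_D$ and $y'$ is a measurement of $x'$. Given $(x',y')$, the permutation $\sigma$ is uniform among those sending $x$ to $x'$.

By Markov's inequality, with high probability $(x',y')$ is such that each estimator $F_j$ succeeds on a fresh input $B_j(x')$ with probability at least $1/2$. We condition on such a pair.

Let $\omega$ collect the folds and the random seeds of all trials. It is independent of $\sigma$. Given $\omega$ and the guesses, the strings that a side sends are functions of the strings it receives, in its own coordinates.

For the side performing step $j$, write $\xi\in\{x,x'\}$ for its signal, $o$ for the tuple of strings it has received, and $e$ for the tuple it has sent. All three are in that side's coordinates.

### A.1 Lemmas

The first lemma is a form of reverse hypercontractivity [18]. We include a short proof.

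**Lemma 1.** *Let $(b_i,w_i)$ be independent pairs on finite sets, such that every value of $w_i$ has conditional probability at least $\kappa$ given $b_i$. There is $C=C(\kappa)$ such that, for all sets $S,T$,*
$$\mathbb P(b\in S,\,w\in T)\ge\big(\mathbb P(b\in S)\,\mathbb P(w\in T)\big)^C .$$

*Proof.* Consider one pair, with law $P$ and marginals $P_b,P_w$. Let $\mu,\nu$ be any laws for $b$ and $w$, and put $d=\nu-\sum_b\mu(b)P(\cdot|b)$.

If $\|d\|\le\kappa$, couple $\mu$ and $\nu$ using the conditional laws $P(\cdot|b)+d$. Their divergence from $P(\cdot|b)$ is at most $\|d\|^2/\kappa$. Otherwise couple them independently, with conditional divergence at most $\log(1/\kappa)\le\|d\|^2/\kappa^3$. Since $\|d\|\le\|\mu-P_b\|+\|\nu-P_w\|$, Pinsker's inequality shows that the coupling $Q$ satisfies
$$\mathsf{KL}(Q\|P)\le C\big(\mathsf{KL}(\mu\|P_b)+\mathsf{KL}(\nu\|P_w)\big).$$

Now apply this coupling, one coordinate at a time, to the laws of $b$ given $b\in S$ and of $w$ given $w\in T$. By the chain rule, the resulting law has divergence at most $-C\log(\mathbb P(b\in S)\mathbb P(w\in T))$ from the law of $(b,w)$. It is supported on $S\times T$, so its divergence is at least $-\log\mathbb P(b\in S,w\in T)$. ∎

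The next lemma controls the dependence created by reusing the measurements and the denoiser.

**Lemma 2.** *Fix $\omega$ and the guesses before step $j$. Let $\bar o$ be a tuple with empirical channel $V$ from $\xi$. Then*
$$\mathbb P_\sigma\big(o=\bar o,\ D\hat I(o;e|\xi)\le c\log D\big)\le D^{c+O(1)}\,\mathbb P(V(\xi)=\bar o).$$

*Proof.* The value $\bar o$ determines the sent tuple $\bar e$, and we may assume $D\hat I(\bar o;\bar e|\xi)\le c\log D$. The other side receives a rearrangement $e'$ of $\bar e$. By (F1), there are at most $e^{D\hat H(\bar e|\xi)}$ possibilities for $e'$, and each determines the tuple $o'$ that the other side sends.

The change of coordinates must map $(\bar o,\bar e)$ to $(o',e')$. The image of $(\bar o,\bar e)$ is uniform on its conditional type class, so this has probability at most $D^{O(1)}e^{-D\hat H(\bar o,\bar e|\xi)}$. Summing over $e'$ gives
$$D^{O(1)}e^{-D\hat H(\bar o|\bar e,\xi)}=D^{O(1)}e^{D\hat I(\bar o;\bar e|\xi)}\,e^{-D\hat H(\bar o|\xi)}.$$
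The claim follows from (F1). ∎

**Lemma 3.** *Fix $T_1,\dots,T_{j-1}$ and $c'>0$. There are $T_j=D^{O(1)}$ and $c_j$ with the following property. Let $V$ be an empirical channel for $o$ whose last component $\hat C$ satisfies (2). Feed the side a tuple $o=V(\xi)$, independent of $\omega$, in place of its actual inputs. Then, with probability at least $1-D^{-c'}$:*

- *(a) some guess at step $j$ gives $\|\operatorname{emp}(\xi,v_j)-q\otimes C_j\|\le\varepsilon$, or meets the goal if $j=k$;*
- *(b) if $j<k$, every sequence of guesses gives $D\hat I(o;(e,v_j)\mid\xi)\le c_j\log D$.*

*Proof.* For (a), use the guess $\hat C$ and fix a fold $h$. By (1), each $w^{h,t}$ has exactly the law of $B_j(\xi)$.

Let $T$ be the set of inputs on which $F_j$ succeeds with probability at least $1/4$. It has probability at least $1/4$. Put $b_i=((v_{j-1})_i,\mathbf 1\{i\in H_h\})$ and
$$S=\{b:\mathbb P(w^{h,t}\in T\mid b)<\vartheta\}.$$
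Lemma 1 gives $\mathbb P(b\in S)\le4\vartheta^{1/C}$. Take $\vartheta=D^{-C(c'+1)}$ and $T_j=\lceil D/\vartheta\rceil$. The trials are independent given $b$, so for $b\notin S$ they all fail with probability at most $e^{-D/4}$.

Now fix a trial with input $w$. Given $w$ and the output of $F_j$, the events $\{i\in H_h\}$ are independent, with probabilities $J(\xi_i,w_i)/(L\,B_j(\xi_i,w_i))$. Apply Hoeffding's inequality and a union bound. Except with probability $e^{-\Omega(D)}$, every output $v$ of every trial satisfies
$$\Big\|\frac1D\sum_{i\in H_h}\delta_{(\xi_i,v_i)}-\frac1L\operatorname{conf}_{B_j}(\xi,w,v)\Big\|\le\frac\varepsilon{2L}.$$
Choosing a successful output for each fold and summing over the folds proves (a).

For (b), fix $\omega$ and the guesses. The side uses the same folds at every step, so the restriction of $(e,v_j)$ to $H_h$ depends only on $o$ outside $H_h$. It is therefore independent of $o$ on $H_h$. Applying (F2) on each fold gives
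$$\mathbb P\big(D\hat I(o;(e,v_j)\mid\xi)>Lt\big)\le D^{O(1)}e^{-t}.$$
Take $t$ to be a large multiple of $\log D$, and sum over the polynomially many sequences of guesses. ∎

### A.2 Proof of Theorem 1

For $j<k$, call a sequence of guesses for the first $j$ steps *good* if, in the actual run:

- $\|\operatorname{emp}(x,v_j)-q\otimes C_j\|\le\varepsilon$;
- the tuples sent by the two sides have empirical mutual information at most $c_j(\log D)/D$ given $x$.

Both conditions are unchanged when all strings are permuted together. A sequence of length $k$ is good if it meets the goal. The empty sequence is good, with $c_0=0$.

Suppose that a good sequence of length $j-1$ has no good extension. Its received tuple $o$ has an empirical channel $V$ satisfying (2), and $(o,\omega)$ lies in the exceptional event of Lemma 3 for that $V$.

Apply Lemma 2 for each $\omega$. Then sum over tuples, over the $D^{O(1)}$ channels $V$, and over the sequences of length $j-1$. The probability that such a sequence exists is at most $D^{c''-c'}$, where $c''$ depends only on the alphabets and the earlier steps. Choose $c'=c''+1$. By induction, a good sequence of length $k$ exists with probability at least $1-k/D$. No bound depends on $x$ or on the denoiser. ∎

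**Constantly many calls.** Suppose that the maps return single strings and fail with probability $e^{-\Omega(D)}$ at every tolerance. By Markov's inequality, this remains true with high probability after conditioning on $(x',y')$. Use $\Gamma=\Gamma_j$ and one trial per fold.

Inductively, $\hat C$ tends to $C_{j-1}$ in probability. In Lemma 3, the input is then generated by a channel within $o(1)$ of the positive channel $B_j$, so its law is at most $e^{o(D)}$ times that of $B_j(\xi)$. The single trial thus fails with probability $e^{-\Omega(D)}$, and the rest of the proof is unchanged.

### A.3 Proof of Theorem 2

**Step 1: Levels.** Choose $\zeta>0$ so that $|b-b'|\le\zeta$ implies $\|q\otimes A_b-q\otimes A_{b'}\|\le1/(2n)$. Pick $\bar a\in\mathcal R$ with $\bar a\ge a_*-\zeta$, and put $\bar s=\Psi(\bar a)$. The definition of $\mathcal R$ gives $\alpha(\bar s)\le a_*$. On the grid $\{0,\frac1n,\dots,\frac{n-1}n\}$, define
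$$b(s)=\begin{cases}\min(\alpha(s),\bar a),&s\le\bar s,\\ \min(\alpha(s),\max(\bar a,1-\zeta)),&s>\bar s.\end{cases}$$
This function is nondecreasing, is smaller than $1$, and is within $\zeta$ of $\alpha$.

Let $b_0<\dots<b_m$ be its values. In this proof, $s_j$ denotes the first grid point at which it equals $b_j$. Let $\ell$ be the last index with $s_\ell\le\bar s$, and set $a=b_\ell$. Then $a\le\bar a$, so $a\in\mathcal R$ and $\Psi(a)\le\bar s$.

Put $\tau_0=0$, and choose $\tau_j\in(s_j-1/n,s_j)$ for $j\ge1$, with $\tau_{\ell+1}>\bar s$ if $\ell<m$. Define $j(s)=\max\{j:\tau_j\le s\}$. On the grid, $b_{j(s)}=b(s)$.

**Step 2: The prior.** Take a Markov chain $X\to U_m\to\dots\to U_0$ with positive transition matrices, in which $X\sim q$ and the channel from $X$ to $U_j$ is $A_{b_j}$. Let $Z_s=K_s(X)$ use independent noise, and put
$$I_j(s)=I(U_j;Z_s\mid U_{j-1}).$$
This function is convex and vanishes at $0$. It is positive for $s>0$, because the joint law of $(Z_s,U_j)$ given $U_{j-1}$ has rank $N\ge2$. It is therefore strictly increasing, and we can choose rates
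$$I_j(\tau_j)<r_j<I_j(s_j).$$
Below, $\delta>0$ is sufficiently small in terms of all these choices.

Let $\Lambda_0$ be the law of $D$ independent copies of these variables, with $q_D$ in place of $q$. Let $\Lambda$ be $\Lambda_0$ conditioned on $E=\{x\in\mathcal X_D\}$. Since $\Lambda_0(E)\ge(D+1)^{-N}$, exponentially unlikely events remain so under $\Lambda$. Also, for any random variable $W$,
$$\Lambda\big(\Lambda_0(E\mid W)\le e^{-\delta D}\big)\le(D+1)^Ne^{-\delta D}. \tag{3}$$

Build a tree of depth $m$ whose root is $u_0\sim\Lambda$. Each node $u_{j-1}$ has $\lceil e^{r_jD}\rceil$ children, drawn independently from $\Lambda(u_j\mid u_{j-1})$. Let $p^{(j)}$ be the average of $\Lambda(x\mid u_j)$ over the nodes of depth $j$, and let $p=p^{(m)}$. When $x\sim p$ is generated from a uniform leaf, the path to that leaf and $x$ have joint law $\Lambda$. In particular, $x$ is uniform on $\mathcal X_D$.

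**Step 3: The model.** On a query $(s,z)$, put $j=j(s)$. *Keep* those nodes of depth $j$ whose paths satisfy
$$\|\operatorname{emp}(u_0,\dots,u_j,z)-\operatorname{law}(U_0,\dots,U_j,Z_s)\|\le\delta .$$
Return the posterior marginals given $z$ for the uniform mixture of $\Lambda(x\mid u_j)$ over the kept nodes. If no node is kept, return uniform vectors.

**Step 4: Accuracy.** Fix $k\ge1$ and a position $i$, and let $o=(x_i,K_{\tau_k}(x))$. By Bayes' rule,
$$\frac{\Lambda(o|u_k)}{\Lambda(o|u_{k-1})}\le\frac{\Lambda_0(o|u_k)}{\Lambda_0(o|u_{k-1})}\cdot\frac1{\Lambda_0(E|u_k)\,\Lambda_0(E|o,u_{k-1})}.$$
By Hoeffding's inequality and (3), the logarithm of this ratio is at most $D(I_k(\tau_k)+3\delta)$, except with probability $e^{-\Omega(D)}$.

Since $r_k>I_k(\tau_k)+3\delta$, (F3) shows that the laws of $o$ under $p^{(k)}$ and $p^{(k-1)}$ are at expected distance $e^{-\Omega(D)}$. Adding noise cannot increase this distance. By Markov's inequality, with high probability over the tree, the laws of $(x_i,K_s(x))$ under $p$ and $p^{(j(s))}$ are exponentially close for all $s$ and $i$. Hence so are the posterior marginals, on average over $z$.

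Under $p^{(j)}$, the average total variation error caused by discarding nodes is at most the probability that the true node is discarded. Uniformly in $s$, this is at most
$$\mathbb P\big(\|\operatorname{emp}(u_0,\dots,u_j,x)-\operatorname{law}(U_0,\dots,U_j,X)\|>\delta/2\ \big|\ \text{tree}\big)+e^{-\Omega(D)}.$$
The first term has exponentially small expectation. Markov's inequality now gives property 1.

**Step 5: The denoising curve.** Let $s$ be a grid point, $j=j(s)$ and $z=K_s(x)$. The true node is kept with high probability.

If another node is kept, its path leaves the true path at some depth $k\le j$, through a sibling $u'$. By continuity of mutual information,
$$\hat I(u';z\mid u_{k-1})\ge I_k(s)-o_\delta(1).$$
Each sibling is independent of $z$ given $u_{k-1}$. By (3), we may assume that its conditional law is at most $e^{\delta D}\Lambda_0(\cdot\mid u_{k-1})$. Since $r_k<I_k(s_k)\le I_k(s)$, (F2) and a union bound exclude all siblings with high probability. The model then returns $\Lambda(x_i\mid u_j,z)$.

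The law $\Lambda_0(x\mid u_j,z)$ is a product, so
$$\sum_i\mathbb E\,\mathsf{KL}\big(\Lambda(x_i|u_j,z)\,\|\,\Lambda_0(x_i|u_j,z)\big)\le\mathsf{KL}(\Lambda\|\Lambda_0)\le N\log(D+1).$$
At all but $o(D)$ positions, the answer is therefore within $o(1)$ of the probability vector proportional to $q(\cdot)A_{b_j}(\cdot,(u_j)_i)K_s(\cdot,z_i)$.

If $b_j>0$, these vectors are distinct for distinct values of $(u_j)_i$. Reading out the nearest one recovers $u_j$ at all but $o(D)$ positions. If $b_j=0$, read out independent draws from the common row of $A_0$. In both cases, the output has quality $A_{b(s)}$ within $o(1)$ with high probability. The choice of $\zeta$ and Markov's inequality give property 2.

**Step 6: Simulation.** Given $x$, the true node $u_\ell$ is a copy $A_a(x)$, independent of $y$. From $u_\ell$, an estimator can generate its ancestors and all of the tree except the subtree of the true child $u_{\ell+1}$. It runs the algorithm on the model built from this partial tree. If $\ell=m$, the simulation is exact.

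Otherwise, the real and simulated runs agree unless some simulated query $(s,z)$ has $s\ge\tau_{\ell+1}$ and
$$\|\operatorname{emp}(u_\ell,u_{\ell+1},z)-\operatorname{law}(U_\ell,U_{\ell+1},Z_s)\|\le\delta. \tag{4}$$

Given $(x,u_\ell)$, the tokens of $u_{\ell+1}$ are independent of each other and of the simulated run. By Hoeffding's inequality, with high probability all $e^{o(D)}$ queries satisfy
$$\|\operatorname{emp}(u_\ell,u_{\ell+1},z)-\mathsf L\operatorname{emp}(x,u_\ell,z)\|\le\delta .$$
Here $G$ is the channel from $U_{\ell+1}$ to $U_\ell$, and
$$(\mathsf L\nu)(u,u',z)=\sum_c\nu(c,u,z)\,\frac{A_{b_{\ell+1}}(c,u')\,G(u',u)}{A_a(c,u)}.$$
The linear map $\mathsf L$ is injective, since $A_{b_{\ell+1}}$ has linearly independent rows and $G$ is positive. It sends the law of $(X,U_\ell,Z_s)$ to that of $(U_\ell,U_{\ell+1},Z_s)$.

Thus (4) forces $\operatorname{emp}(x,u_\ell,z)$ to be within $O(\delta)$ of the law of $(X,U_\ell,Z_s)$. It follows that $z$ has quality $K_s$ within $O(\delta)$.

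Pass each query with $s\ge\tau_{\ell+1}$ through $K_{\tau_{\ell+1}/s}$. This gives a list of size $e^{o(D)}$ computed from $(y,A_a(x))$. Up to an event of probability $o(1)$, it contains a string of quality $K_{\tau_{\ell+1}}$ within $O(\delta)$ whenever (4) occurs. But $\tau_{\ell+1}>\Psi(a)$ and $\Psi$ is an upper curve. For small $\delta$, (4) therefore occurs with probability $o(1)$. This proves property 3. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 4.** Let $a<a'<1$. From $w'=K_{a'}(x)$, obtain $w=K_a(x)$ by resampling a random set $H$ that contains each position with probability $1-a/a'$. Direct calculation gives
$$\mathbb E\Big[\frac1{K_{a'}(x_i,w'_i)}\,\Big|\,x,w\Big]=\frac1{K_a(x_i,w_i)},$$
$$\mathbb P(i\in H,\,w'_i=b\mid x,w)=\frac{(1-a/a')K_{a'}(x_i,b)}{NK_a(x_i,w_i)}.$$

Consider any list of size $e^{o(D)}$ computed from $(y,w)$, and apply Hoeffding's inequality to all its entries $z$. The first identity shows that their held-out confusion matrices relative to $w$ and $w'$ agree up to $o(1)$. The second shows that these matrices can be estimated up to $o(1)$ from the observable counts of $(w'_i,z_i)$ on $H$, since $K_{a'}$ is invertible. So a nearly best entry can be selected.

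Next, suppose that such a list contains a string of quality $K_s$ within $\varepsilon$ with probability at least $c>0$. After a random permutation, this holds for every $x$. Among $D$ independent random seeds, with high probability one has success probability at least $c/2$.

By the bounded differences inequality, $(y,w)$ is with high probability within $D^{2/3}$ coordinates of an input on which that seed succeeds. Run all the seeds on all $e^{o(D)}$ inputs within this distance, and select as above. At level $a'$, this produces a single string of quality $K_s$ within $2\varepsilon$, with high probability.

Now pass to a subsequence along which the optimal single-output success probability converges for every rational triple $(a,s,\varepsilon)$. For rational $a$, let $\psi(a)$ be the supremum of the rational $s$ for which the limit is $1$ for all $\varepsilon$.

Adding noise to inputs and outputs shows that $\psi$ is nondecreasing and that $\Psi^-(a)=\sup_{a'<a}\psi(a')$ is a lower curve, where $\Psi^-(0)=0$. The amplification above, applied along any further subsequence, shows that $\Psi^+(a)=\inf_{a'>a}\psi(a')$ is an upper curve.

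Finally, $\Psi^-(a)\le\Psi^+(a)\le\Psi^-(b)$ for $a<b$. If $\alpha(0)>0$, then $\mathcal R(\alpha,\Psi^-)$ has no largest element. It is therefore also closed under the rule for $\Psi^+$, and the two reachable sets coincide. ∎

**Proof of Corollary 5.** Neighborhoods in the measurement graph converge to the tree model, and averages of bounded local functions converge in probability. Multiplying each token by the labels on its path to the root turns the tree model into binary symmetric broadcasting. We use two published results about it.

- For $a>0$, revealing the tokens at depth $k$ changes the posterior of the root by an amount tending to zero as $k\to\infty$ [19].
- For $2\gamma\theta^2<1$, we have $\Psi(0)=0$ [20].

By the first result, for $a>0$, belief propagation at a large constant depth approaches quality $K_{\Psi(a)}$ when each position omits its own $w_i$. It approaches accuracy $(1+\Phi(a))/2$ when $w_i$ is included. Hence $\Psi$, with its value at $0$ replaced by $0$, is a lower curve realized in polynomial time.

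To show that $\Psi$ is an upper curve, note that a string $z$ of quality $K_s$ within $\varepsilon$ satisfies
$$T(z):=\frac1D\sum_i\frac{z_ix_i}{1+aw_ix_i}\ge s-\varepsilon .$$
Call a vertex *regular* if its $k$-ball is a tree and its $2k$-ball has at most $M$ vertices. Color the regular vertices with $M$ colors so that vertices of the same color are more than $2k$ apart.

First take $x$ uniform on $\{\pm1\}^D$. Fix a color, and condition on $y$, $w$, the list, and all tokens at distance at least $k$ from the vertices of that color. The tokens $x_i$ of that color are then independent. If $\mu_i$ denotes $\mu_k$ computed in the ball around $i$, the conditional mean of $x_i/(1+aw_ix_i)$ is $\mu_i/(1+aw_i\mu_i)$.

By Hoeffding's inequality, except with probability $e^{-\Omega(D)}$, every entry of a list of size $e^{o(D)}$ satisfies
$$T(z)\le\frac1D\sum_{i\text{ regular}}\frac{|\mu_i|}{1+aw_i\mu_i}+\frac{\#\{i\text{ not regular}\}}{(1-a)D}+\varepsilon .$$
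This bound survives conditioning on $x\in\mathcal X_D$, an event of probability $e^{-o(D)}$.

On the tree, the root has $\mathbb P(w\mid\mu_k)=(1+aw\mu_k)/2$. The first term is therefore at most $\mathbb E|\mu_k|+o(1)$ with high probability. Taking $k$ large, then $M$ large, and $\varepsilon$ small excludes every $s>\Psi(a)$.

The same argument applies to $D^{-1}\sum_iz_ix_i$. The conditional mean of $x_i$ is $(\mu_i+aw_i)/(1+aw_i\mu_i)$, whose absolute value averages over $w_i$ to $\max(a,|\mu_i|)$. So no estimator exceeds accuracy $(1+\Phi(a))/2$.

The two curves differ only at $0$. If $2\gamma\theta^2<1$, they agree there as well. If $\alpha(0)>0$, the value at $0$ does not affect $\mathcal R$, by monotonicity. Corollary 3 completes the proof. ∎

**Proof of Corollary 6.** Filling the hidden positions with uniform tokens gives quality $K_\rho$, so $\rho$ is a lower curve.

For the upper curve, take $x$ i.i.d. from $q_D$; conditioning on $\mathcal X_D$ costs only a polynomial factor. Given $(y,w)$, the hidden tokens are independent. For any candidate $z$, their contribution to the held-out confusion matrix has conditional mean $q_D(c)\nu(u)$, where
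$$\nu(u)=\frac1D\sum_{i\text{ hidden},\ z_i=u}\frac1{N\,(q_DK_a)(w_i)}.$$
The total mass of $\nu$ does not depend on $z$ and tends to $1-\rho$.

By Hoeffding's inequality, simultaneously over $e^{o(D)}$ candidates, quality $K_s$ within $\varepsilon$ forces
$$\nu(u)\le\min_cK_s(c,u)+O(\varepsilon)=\frac{1-s}N+O(\varepsilon).$$
Summing over $u$ gives $s\le\rho+O(\varepsilon)$. ∎

## Appendix B: Discussions

### B.1 Limitations and future directions

Our results characterize reconstruction. They limit what a posterior sampler can achieve, but Algorithm 1 does not produce calibrated posterior samples.

The converse is a worst case over priors with a given curve, so a particular prior may allow more. It measures model error on average over the forward process, as training does. It does not cover models that are accurate at every input, which is the assumption in Theorem 1 of [1].

The degree of the polynomial in our Theorem 1 depends on the chain of levels and can be large near $a_*$. Masked diffusion is not covered, because its forward channel has zero entries.
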